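# Confident MAP Inference Is Fast on Data Drawn from the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast average-case algorithms for min-sum matrix product assume that the potentials of a graphical model are random. We allow arbitrary potentials and assume instead that the observations are drawn from the model. Let $p$ be the posterior probability of the MAP assignment, and let each variable take $n$ values. Suppose the prior is a Bayesian network and the observations are conditionally independent. For models with $m$ factors and a branch decomposition of constant width $w$, we give an exact algorithm whose running time $T$ satisfies $\mathbb{E}[pT]=O(m^2n^w\log n)$. Pairwise models of tree-width 2 have $w=2$. For pairwise models on a fixed graph $H$, a second exact algorithm runs in time $O(n^2+n^{\kappa(H)}/(\epsilon^2p))$ with probability $1-\epsilon$. Here $\kappa$ is the parameter of Li, Razborov and Rossman, which equals $k/4+O(1)$ for the complete graph on $k$ variables. When $\kappa(H)>2$, no bounded-depth circuit with a smaller size exponent matches the accuracy of MAP on all such models. We also give weaker bounds for arbitrary undirected priors of tree-width 2, after preprocessing, and an approximate posterior sampler whose cost does not depend on $p$.

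## 1 Introduction

Exact MAP inference by the junction-tree algorithm takes $O(n^{k+1})$ time per clique in a model of tree-width $k$ with $n$ values per variable. Felzenszwalb and McAuley [5] attacked the case $k=2$ through the min-sum matrix product (MSP). Their algorithm combines small entries first, and takes $O(n^2\log n)$ expected time when the entries are independent and uniform. They found it fast on real inference problems as well, and asked for guarantees on more general inputs.

Real potentials are structured, and the messages computed from them are not independent. Probabilistic inference does, however, come with a distribution on inputs, namely the one the model assigns to its own observations. We show that this distribution can replace all randomness in the potentials.

Let $p$ be the posterior probability of the MAP assignment. We call it the *confidence*. For a deterministic exact algorithm with running time $T$, the quantity $\mathbb{E}[pT]$ is the expected time spent on instances where MAP recovers the hidden assignment. Some dependence on $p$ is needed, because uninformative observations can hide a worst-case instance (Section 2).

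Most of our results concern *generative* models. This class is defined in Section 2 and contains all Bayesian networks with conditionally independent observations. The table lists our bounds for exact inference. In each row the observations are drawn from the model, $m$ is the number of factors, and $w$ is a constant.

| Model | Running time | Theorem |
|---|---|---|
| Generative, width $w$ | $\mathbb{E}[pT]=O(m^2n^w\log n)$ | 2 |
| Sequential, width $w$ | $\mathbb{E}[pT]=O(mn^w\log n)$ | 3 |
| Pairwise, tree-width 2, any prior, preprocessed | $\mathbb{E}[pT]=O(m^{5/3}n^{7/3})$ | 4 |
| Generative, pairwise, fixed graph $H$ | $T=O(n^2+n^{\kappa(H)}/(\epsilon^2p))$ with probability $1-\epsilon$ | 6 |

The last row is our main result. It lowers the exponent from $k$ to $k/4+O(1)$ on complete graphs, and to $o(\text{tree-width})$ on hypercubes. Stopping the algorithm early gives an estimator that runs in $O(n^2+n^{\kappa(H)}/\epsilon^3)$ time and is correct with probability within $\epsilon$ of that of MAP. This needs no assumption on $p$.

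Theorem 7 gives a converse for $\kappa(H)>2$. A smaller exponent would give a faster way to find $H$ in a random graph at its threshold, which is impossible for bounded-depth circuits. In this sense a subgraph planted in a random graph is the hardest generative model on $H$.

In a long model with a constant rate of local errors, $p$ is exponentially small and the bounds above say nothing. For that regime Theorem 5 samples approximately from the posterior of a generative model, with exponent $w$ and no dependence on $p$.

### 1.1 Related Work

McAuley and Caetano [13] compute MSP in $O(n^{2.5})$ expected time when the inputs have independent order statistics. The bound in [5] is smaller and its assumption is stronger. Our assumption is incomparable to both, and we compute the MAP assignment without computing every message exactly. We take from [5] the ideas of combining the best entries first and of doubling a cutoff.

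In the worst case, MSP is now known to take truly subcubic time [1, 18], with exponents still far from 2. Under the Exponential Time Hypothesis, the worst-case exponent of pairwise inference cannot be $o(k/\log k)$ on a recursively enumerable class of graphs of unbounded tree-width $k$ [12].

The closest precedent for our analysis is in coding theory. Evseev [4] showed that searching only the most likely error patterns of a linear code at most doubles the decoding error. Dumer [3] developed this into near-maximum-likelihood decoding. The counting argument in Section 3.1 is an analogue of theirs.

Replacing uncomputed values by optimistic bounds, and refining until the solution is certified, is the principle of coarse-to-fine dynamic programming [7, 9, 14]. Our sampler uses the matrix product sampling of Cohen and Lewis [2] and is related to particle belief propagation [8].

Rossman [17] and Li, Razborov and Rossman [11] studied subgraph isomorphism on Erdős–Rényi graphs. The parameter $\kappa$, union sequences and the circuit lower bound we use are from [11]. Rosenthal [16] gave a matching upper bound on those random graphs. He also described threshold weightings by distributing vertex weights over edges, as we do in Lemma 4. Our contribution is that the same exponent holds for every generative pairwise model, with a certificate of optimality.

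## 2 MAP Inference and Generative Models

Let $V$ be a set of variables with values in $[n]$, where $n\ge2$, and let $E$ be a set of $m\ge2$ factors. Factor $e$ has a scope $V(e)\subseteq V$ and an observation $y_e$ from a finite set, which may be a single point. Every variable lies in some scope. The joint distribution of the hidden assignment $x$ and the observations $y$ is

$$P(x,y)=n^{-|V|}\prod_{e\in E}\psi_e(x_e,y_e),\qquad \psi_e\ge0 .$$

The input consists of the tables $\psi_e(\cdot,y_e)$, and the task is to maximize their product. This is the min-sum problem with costs $-\log\psi_e$. We use products because the analysis adds probabilities. The confidence is $p(y)=\max_xP(x\mid y)$.

Expectations are over $y$ drawn from $P$. We assume that some assignment has a positive product, which holds whenever $P(y)>0$. Operations on real numbers, including logarithms and powers, take unit time.

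For $F\subseteq E$ let $V(F)$ be the union of the scopes in $F$, and define

$$\psi_F=\prod_{e\in F}\psi_e,\qquad Z_F(y_F)=n^{-|V(F)|}\sum_{x\in[n]^{V(F)}}\psi_F(x,y_F).$$

Thus $Z_\emptyset=1$ and $Z_E(y)=P(y)$. We call the model *generative* if

$$\sum_{y_F}Z_F(y_F)\le1\quad\text{for every }F\subseteq E. \tag{1}$$

**Bayesian networks.** Suppose $x$ is distributed as a Bayesian network, and the $y_e$ are independent given $x$, with laws $P(y_e\mid x_e)$. Give each term $nP(x_i\mid\text{parents of }i)$ to one factor whose scope contains its variables. Let $\psi_e$ be $P(y_e\mid x_e)$ times the terms given to $e$. To check (1), sum over $y_F$ and then average out the variables in reverse topological order. Each step gives 1. The conditional distributions are arbitrary, so they may be tied, sparse or deterministic.

**Elastic cycles.** Suppose the prior on a cycle is proportional to $\prod_iK(x_i,x_{i+1})$, where $K$ is positive semidefinite with non-negative entries. A Gaussian penalty on the relative displacement of neighboring contour points has this form. Scale $K$ so that $\operatorname{tr}K^m=1$, and set $\psi_e=nK(x_e)P(y_e\mid x_e)$. A proper subset of the edges is a union of disjoint paths. A path with $\ell$ edges contributes $\mathbf 1^\top K^\ell\mathbf 1/n\le1$, so (1) holds.

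**The role of $p$.** Take any costs $\Phi_e\in[0,1]$, a uniform prior, and binary observations with $P(y_e=1\mid x_e)=\exp(-\gamma\Phi_e(x_e))$. For small $\gamma$, all observations equal 1 with probability close to 1. The MAP assignment then minimizes $\sum_e\Phi_e$. A bound on $\mathbb{E}[T]$ for all generative models would therefore be a worst-case bound.

A *decomposition* is a rooted binary tree whose leaves are the factors. Let $F_v$ be the set of factors below node $v$. The boundary $\partial v$ of a leaf is its scope, and that of an internal node is $V(F_v)\cap V(E\setminus F_v)$. The *width* is $w=\max_v|\partial v|$.

The least possible width is the larger of the branch-width and the largest scope size. Pairwise models of tree-width 2 have decompositions of width 2 [15]. Throughout Section 3 the decomposition is given and $w$ is a constant.

We use one standard subroutine (see [10]).

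**Lemma 1** *Take two lists of assignments to two fixed sets of variables, with non-negative values and total length $\ell$. The $N$ consistent pairs with the largest products can be found in $O(\ell+n+N)$ time.*

*Proof:* Group the entries by their shared variables using radix sort. In each group, arrange each list as a binary max-heap. Give the pair $(i,j)$ the children $(i,j')$, for $j'$ a child of $j$. If $j$ is a root, also give it the children $(i',j)$, for $i'$ a child of $i$. Link the root pairs of the groups in one more heap. This defines an implicit heap of bounded degree on all consistent pairs. Frederickson's algorithm [6] selects its $N$ largest elements in $O(N)$ time. □

## 3 The Algorithm

Let $v$ be an internal node with children $a$ and $b$. A *candidate* at $v$ is an assignment $z$ to $\partial a\cup\partial b$. We write $z\to s$ if $z$ restricts to $s$ on $\partial v$. Standard message passing computes $\max_{z\to s}M_a(z)M_b(z)$ for every $s$. For the boundaries $\{i,j\}$, $\{j,k\}$ and $\{i,k\}$ this is an MSP.

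Algorithm 1 looks only at the best $N$ candidates. It fills every entry they miss with an upper bound.

**Algorithm 1** MAP inference on a decomposition

```
1: N := 2 n^w
2: M_e := ψ_e for every leaf e
3: for each internal node v, bottom up, with children a and b do
4:     select the N candidates z with the largest value M_a(z) M_b(z)
5:     θ_v := the least selected value, or 0 if all were selected
6:     for each assignment s to ∂v do
7:         if some selected z has z → s then
8:             M_v(s) := the value of the best such z; record z
9:         else M_v(s) := θ_v; mark the entry as filled
10: trace the recorded candidates down from the root
11: if no filled entry is met then return the assignment found
12: N := 2N; go to line 3
```

We call one execution of lines 3–11 a *round*. By Lemma 1 it takes $O(mN)$ time.

**Theorem 1** *Algorithm 1 returns a MAP assignment on every input, after $O(\log n)$ rounds.*

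*Proof:* Selected candidates have value at least $\theta_v$, and the others have value at most $\theta_v$. Hence $M_v(s)\ge M_a(z)M_b(z)$ whenever $z\to s$. By induction, $M_{\rm root}\ge\max_x\psi_E(x)$. A traceback that meets no filled entry gives an $x$ with $\psi_E(x)=M_{\rm root}$, which is therefore optimal. Once $N\ge n^{2w}$, no entry is filled. □

**Theorem 2** *In a generative model with a decomposition of width $w$, a round with budget $N$ satisfies*

$$\mathbb{E}\big[p\cdot\mathbf 1\{\text{the round fails}\}\big]\le(1+n^w/N)^{m-1}-1. \tag{2}$$

*The running time $T$ of Algorithm 1 satisfies $\mathbb{E}[pT]=O(m^2n^w\log n)$.*

*Proof:* We compare $M$ with the sum-product messages $L$ and an inflated version $U$. Both equal $\psi_e$ at the leaves. At internal nodes let

$$L_v(s)=\sum_{z\to s}L_a(z)L_b(z),\qquad U_v(s)=\sum_{z\to s}U_a(z)U_b(z)+\frac1N\sum_zU_a(z)U_b(z). \tag{3}$$

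Then $0\le L_v\le U_v$ and $L_{\rm root}=n^{|V|}P(y)$.

Call an entry *clean* if the traceback from it meets no filled entry. We claim that

$$M_v(s)\le L_v(s)\ \text{ if it is clean},\qquad M_v(s)\le U_v(s)-L_v(s)\ \text{ otherwise}. \tag{4}$$

Assume this for $a$ and $b$. In particular $M_a\le U_a$ and $M_b\le U_b$. There are three cases.

- A filled entry equals $\theta_v\le\frac1N\sum_zM_a(z)M_b(z)\le U_v(s)-L_v(s)$.
- A clean entry with recorded candidate $z$ is at most $L_a(z)L_b(z)\le L_v(s)$.
- Otherwise the recorded $z$ points to an entry that is not clean, say at $a$. Evaluating at $z$, we get $M_aM_b\le(U_a-L_a)U_b\le U_aU_b-L_aL_b\le U_v(s)-L_v(s)$.

This proves (4). If the round fails, the root entry is not clean, so

$$P(y)p(y)=\max_xP(x,y)\le n^{-|V|}M_{\rm root}\le n^{-|V|}U_{\rm root}-P(y).$$

The last expression is non-negative for every $y$. Summing over $y$ and applying Lemma 2 below gives (2).

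The rounds with $N<2mn^w$ cost $O(m^2n^w)$ in total. A later round runs only if the round with budget $N/2$ failed. By (2) it contributes $O(mN)\cdot O(mn^w/N)$ to $\mathbb{E}[pT]$. There are $O(\log n)$ rounds. □

**Lemma 2** *In a generative model, the tables in (3) satisfy $\sum_yn^{-|V|}U_{\rm root}\le(1+n^w/N)^{m-1}$.*

*Proof:* Let $\delta=n^w/N$ and $I_v=V(F_v)\setminus\partial v$. For an internal node $v$ put

$$\tau_v=\frac{n^{-|I_v|}}N\sum_zU_a(z)U_b(z),\qquad c_v=\sum_{y_{F_v}}\tau_v .$$

The number $\tau_v$ depends only on $y_{F_v}$.

Let $\mathcal A$ range over the antichains of internal nodes in the subtree of $v$, including the empty one. Write $F_v-\mathcal A$ for the set of factors in $F_v$ that are below no node of $\mathcal A$. Expanding (3) gives

$$U_v(s)=\sum_{\mathcal A}\ \sum_{x\in[n]^{I_v}}\psi_{F_v-\mathcal A}(s,x)\prod_{u\in\mathcal A}\tau_u . \tag{5}$$

Indeed, the term $\mathcal A=\{v\}$ is the second summand in (3). The other terms give the first summand by induction, since variables in $I_a$ occur only in $F_a$ and variables in $I_b$ occur only in $F_b$. Summing those other terms over $s$ gives

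$$\tau_v=\frac{n^{|\partial v|}}N\sum_{\mathcal A\ne\{v\}}Z_{F_v-\mathcal A}\prod_{u\in\mathcal A}\tau_u . \tag{6}$$

The quantities multiplied in each term depend on disjoint sets of observations. By (1), the sum of that term over $y_{F_v}$ is at most $\prod_{u\in\mathcal A}c_u$.

Let $g_v=\sum_{\mathcal A}\prod_{u\in\mathcal A}c_u$. Then $g_v=1$ at leaves and $g_v=g_ag_b+c_v$ at internal nodes. Equation (6) gives $c_v\le\delta g_ag_b$. There are $m-1$ internal nodes, so $g_{\rm root}\le(1+\delta)^{m-1}$. Finally, (5) and (1) give $\sum_yn^{-|V|}U_{\rm root}\le g_{\rm root}$. □

The left side of (2) bounds the accuracy lost by giving up after one round. Thus $O(m^2n^w/\epsilon)$ time suffices to recover $x$ with probability within $\epsilon$ of the best possible.

### 3.1 Sequential Models

A factor of $m$ can be saved when the factors are processed in the order in which the model generates them. Number the factors $1,\dots,m$ and use the decomposition whose node $t$ has $F_t=\{1,\dots,t\}$. A variable is *new* at the first factor that contains it.

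Call the model *sequential* if, for every $t$ and every value of the variables that are not new at $t$, the average of $\sum_{y_t}\psi_t$ over the new variables is at most 1. An example of width 2 is a cycle with a Markov chain prior on $x_1,\dots,x_m$ and conditionally independent observations on all $m$ edges.

**Theorem 3** *In a sequential model of width $w$, the left side of (2) is at most $n^w/(N-n^w)$. Algorithm 1 satisfies $\mathbb{E}[pT]=O(mn^w\log n)$.*

*Proof:* Let $S=n^w$ and $V_t=V(F_t)$. Define

$$\mu_t=n^{-|V_t|}\sum_{y_1,\dots,y_t}\sum_sM_t(s),\qquad \sigma_t=n^{-|V_t|}\sum_{y_1,\dots,y_t}\theta_t\quad(t\ge2).$$

Suppose $\theta_t>0$ and $q$ candidates are recorded at node $t$. The other $N-q$ selected candidates each have value at least $\theta_t$, and at most $S-q$ entries are filled. Therefore

$$\sum_sM_t(s)\le\sum_zM_{t-1}(z)\psi_t(z)-(N-S)\theta_t .$$

This also holds when $\theta_t=0$. Summing over the observations and using the sequential property gives $\mu_t\le\mu_{t-1}-(N-S)\sigma_t$. Since $\mu_1\le1$ and $\mu_m\ge0$, we obtain $\sum_t\sigma_t\le1/(N-S)$.

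A failed traceback stops at a filled entry of some node $t$. Then $P(y)p(y)\le n^{-|V|}\theta_t\prod_{u>t}\psi_u(x)$ for some assignment $x$ to $\partial t\cup(V\setminus V_t)$. Bound this by the sum over all such assignments.

Now sum over $y$, removing the factors $m,m-1,\dots,t+1$ in turn by the sequential property. The result is at most $S\sigma_t$. Summing over $t$ proves the first claim. Each round then contributes $O(mn^w)$ to $\mathbb{E}[pT]$. □

### 3.2 Arbitrary Priors

An undirected prior on a graph with cycles need not satisfy (1). The prior does not depend on the observations, so it can be preprocessed once. The next theorem covers, for example, the skip-chain denoising model of [5].

**Theorem 4** *Let $P(x,y)\propto\prod_e\phi_e(x_e)P(y_e\mid x_e)$, with arbitrary $\phi_e\ge0$ and a decomposition of width 2. After $O(mn^3\log n)$ preprocessing of the $\phi_e$, a MAP assignment can be computed in time $T$ with $\mathbb{E}[pT]=O(m^{5/3}n^{7/3})$.*

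*Proof:* Give each leaf a sibling with the same scope and a constant table. Now every variable of a candidate lies in at least two of $\partial a,\partial b,\partial v$. So either a node has at most $n^2$ candidates, or the three boundaries are the three pairs from a set of three variables. Call a node of the second kind a *triangle*. There are fewer than $m$ triangles.

Compute the sum-product messages $C_v$ of the prior. For $z\to s$ let $Q_v(z\mid s)=C_a(z)C_b(z)/C_v(s)$, and use any distribution if $C_v(s)=0$. By telescoping, $P(x)=\prod_vQ_v$.

We run Algorithm 1 with leaf tables $P(y_e\mid x_e)$ and candidate values $Q_vM_aM_b$. Nodes other than triangles are computed exactly and have $\theta_v=0$. At a triangle we select all candidates of value greater than a threshold $\theta_v$, which depends on a parameter $\delta\le1$.

*The threshold.* Write the candidate values as $Q_{ijk}A_{ij}B_{jk}$, where $\sum_jQ_{ijk}=1$. Let $q_j=n^{-2}\sum_{i,k}Q_{ijk}$, so that $\sum_jq_j=1$, and discard every $j$ with $q_j=0$. Define the probability distributions

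$$\lambda_j(i)=\frac1{2n}+\frac{\sum_kQ_{ijk}}{2n^2q_j},\qquad \lambda'_j(k)=\frac1{2n}+\frac{\sum_iQ_{ijk}}{2n^2q_j}.$$

During preprocessing we compute these, and sort every list $Q_{ij\cdot}$ and $Q_{\cdot jk}$. Given $A$ and $B$, set

$$\bar A_j=\sum_i\lambda_j(i)A_{ij},\qquad \bar B_j=\sum_k\lambda'_j(k)B_{jk},\qquad \theta_v=\delta\sum_jq_j\bar A_j\bar B_j .$$

*The cost.* If $\bar A_j\bar B_j=0$, all candidates with this $j$ have value zero. For any other $j$ put

$$\alpha_i=A_{ij}/\bar A_j,\qquad \beta_k=B_{jk}/\bar B_j,\qquad \gamma_{ik}=Q_{ijk}/q_j,\qquad \pi_j=\delta q_j\bar A_j\bar B_j/\theta_v .$$

Then $\sum_j\pi_j=1$, and a candidate exceeds $\theta_v$ exactly when $\alpha_i\beta_k\gamma_{ik}>\delta/\pi_j$.

The numbers $\alpha_i\beta_k$, $\alpha_i\gamma_{ik}$ and $\beta_k\gamma_{ik}$ have product $(\alpha_i\beta_k\gamma_{ik})^2$. For a selected candidate, one of them therefore exceeds $(\delta/\pi_j)^{2/3}$. By the choice of $\lambda_j$ and $\lambda_j'$, their sums over $(i,k)$ are at most $4n^2$, $2n^2$ and $2n^2$. So the three tests are passed at most $8n^2(\pi_j/\delta)^{2/3}$ times in total.

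We list the pairs that pass by sorting $\beta$ and scanning prefixes of the sorted lists. The overhead is $O(n\log n)$ for each $j$. Since $\sum_j\pi_j^{2/3}\le n^{1/3}$, a round costs $O(mn^{7/3}\delta^{-2/3})$.

*The failure probability.* Define $L_v(s)=\sum_{z\to s}Q_vL_aL_b$ and $U_v(s)=\theta_v+\sum_{z\to s}Q_vU_aU_b$, with the same leaf tables as $M$. The proof of (4) applies, and now $L_{\rm root}=P(y)$.

Let $g_v=\max_s\sum_{y_{F_v}}U_v(s)$. The distributions $q,\lambda_j,\lambda'_j$ do not depend on $y$, and $M\le U$. Hence $\sum_{y_{F_v}}\theta_v\le\delta g_ag_b$. It follows that $g_v\le(1+\delta)g_ag_b$ at triangles and $g_v\le g_ag_b$ elsewhere. As before,

$$\mathbb{E}[p\cdot\mathbf 1\{\text{the round fails}\}]\le(1+\delta)^m-1.$$

Use $\delta=2^{-r}/m$ in round $r=0,1,\dots$, and switch to the standard $O(mn^3)$ algorithm when $\delta<1/n$. Round $r$ contributes $O(m^{5/3}n^{7/3}2^{2r/3}2^{-r})$ to $\mathbb{E}[pT]$. These contributions form a convergent geometric series. □

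### 3.3 Sampling from the Posterior

When $p$ is small the MAP assignment is usually wrong, and posterior samples are more useful. Lemma 2 applies here too.

**Theorem 5** *Take a generative model with a decomposition of width $w$, and let $N\ge n^w$. A randomized algorithm running in $O(mN)$ time outputs an assignment whose law $q(\cdot\mid y)$ satisfies*

$$\mathbb{E}\,\mathrm{KL}\big(P(\cdot\mid y)\,\|\,q(\cdot\mid y)\big)\le mn^w/N .$$

*In particular, $O(m^2n^w/\epsilon^2)$ time gives expected total variation distance at most $\epsilon$.*

*Proof:* We build tables $\hat M$ bottom up, starting from $\psi_e$ at the leaves. At an internal node let

$$D_v(z)=\hat M_a(z)\hat M_b(z),\qquad J_v(s)=\sum_{z\to s}D_v(z),\qquad \Gamma_v=\sum_zD_v(z).$$

Draw $N$ independent candidates from $D_v/\Gamma_v$. To draw one, first draw the variables shared by $a$ and $b$, and then draw the two sides independently. With alias tables this takes $O(n^w+N)$ time in total. If $c(s)$ of the samples restrict to $s$, set

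$$\hat M_v(s)=\Gamma_v\,\frac{c(s)+1}{N+1}.$$

The two children use independent randomness. By induction, the mean of $\hat M_v(s)$ given $y$ is at most $U_v(s)$ from (3).

The output is drawn top down. Given $s$ at node $v$, draw $z\to s$ with probability $D_v(z)/J_v(s)$. This takes $O(n^w)$ time by the same method. If $J_v(s)=0$, output any assignment.

Let $q'$ be the law of the output given the tables. For $P(x,y)>0$ we have $q'(x)\ge\prod_vD_v(x)/J_v(x)$. Also $P(x\mid y)=\psi_E(x)/L_{\rm root}$. Telescoping gives

$$\log\frac{P(x\mid y)}{q'(x)}\le\log\frac{\hat M_{\rm root}}{L_{\rm root}}+\sum_{v\text{ internal}}\log\frac{J_v(x)}{\hat M_v(x)} .$$

Take expectations over $(x,y)$ drawn from $P$ and over the samples. By Jensen's inequality and Lemma 2, the first term has mean at most $(m-1)\log(1+n^w/N)$.

For a term of the sum, condition on $x$, $y$ and the children's tables. The count $c=c(x_{\partial v})$ is binomial with success probability $h=J_v(x)/\Gamma_v$. The ratio $J_v(x)/\hat M_v(x)=(N+1)h/(c+1)$ has mean $1-(1-h)^{N+1}\le1$. Its logarithm therefore has mean at most zero.

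Since $q$ is the mean of $q'$, convexity gives the bound for $q$. Pinsker's inequality gives the last claim. □

## 4 Beyond Tree-Width

Now let $H=(V,E)$ be a fixed graph with no isolated vertices, with one factor for each edge. Unary terms are absorbed into incident edges. Constants in this section may depend on $H$, but not on the potentials.

We recall the parameter of [11]. A *threshold weighting* of a nonempty $F\subseteq E$ is a map $\beta:F\to[0,\infty)$ such that

$$\Delta_\beta(F')=|V(F')|-\sum_{e\in F'}\beta_e$$

is non-negative for all $F'\subseteq F$ and zero for $F'=F$. A *union sequence* for $F$ is a sequence of distinct edge sets ending in $F$, in which each set is a single edge or the union of two earlier sets. Define

$$\kappa(F)=\max_\beta\ \min_{\text{union sequences}}\ \max_{F'\text{ in the sequence}}\Delta_\beta(F'),$$

and write $\kappa=\kappa(H)=\kappa(E)$.

The definition in [11] also allows vertex weights, but the maximum is attained with all vertex weights equal to 1 [11, Corollary 4.2]. The parameter is minor-monotone [11, Theorem 5.1], so $\kappa(F)\le\kappa$.

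The complete graph $K_k$ has $\kappa=k/4+O(1)$ [16, 17]. The $d$-dimensional hypercube has $\kappa=\Theta(2^d/d)$ and tree-width $\Theta(2^d/\sqrt d)$ [16].

Algorithm 2 keeps a list of good partial assignments for every edge set, and so follows all union sequences at once. The *weight* of an assignment $x$ to $V(F)$ is

$$W_F(x)=n^{-|V(F)|}\psi_F(x).$$

These weights sum to $Z_F$, and $W_E(x)=P(x,y)$.

The algorithm also computes a bound $G_F$ on the weight of any assignment missing from the list for $F$, and a bound $h_F$ on all weights. Let $\theta_F$ be the least weight in the list if it is full, and zero otherwise. For a single edge, $G_F=\theta_F$. For $|F|\ge2$, write $r(F')=\prod_{e\in F'}r_e$ and set

$$G_F=\frac{n^\kappa}N\,\min_{\rho,\,r}\ \rho^2\,r(F). \tag{7}$$

The minimum is over $1\le\rho\le N/(2n^\kappa)$ and positive $(r_e)_{e\in F}$ such that, for nonempty $F'$,

$$N\theta_{F'}\le\rho\,r(F')\quad(F'\subseteq F),\qquad h_{F'}\le\rho\,r(F')\quad(F'\subsetneq F). \tag{8}$$

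After taking logarithms this is a linear program of constant size, and it is feasible. It is also bounded. For any partition of $F$ into two nonempty parts, $\rho^2r(F)\ge h_{F_1}h_{F_2}$, which is positive by Lemma 3 for the smaller sets.

**Algorithm 2** MAP inference on a fixed graph

```
1: N := ceil(max(n^2, 2 n^κ))
2: for each nonempty F ⊆ E, in order of increasing size, do
3:     if F is one edge, the candidates are all assignments to V(F)
4:     else they are all unions of consistent members of S_F1 and S_F2,
           over all proper subsets F1, F2 with F1 ∪ F2 = F
5:     S_F := the N heaviest distinct candidates of positive weight
6:     θ_F := the least weight in S_F if |S_F| = N, and 0 otherwise
7:     compute G_F
8:     h_F := the maximum of G_F and the weights in S_F
9: if S_E contains a weight above G_E, or N > n^|V|, then
10:    return the heaviest member of S_E
11: N := 2N; go to line 2
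```

**Theorem 6** *Algorithm 2 returns a MAP assignment on every input. In a generative model on $H$, for every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$ it runs in time*

$$O\!\left(n^2+\frac{n^{\kappa(H)}}{\epsilon^2\,p}\right).$$

*If it is stopped after $O(n^2+n^{\kappa(H)}/\epsilon^3)$ steps, it outputs the hidden assignment with probability at least $\mathbb{E}[p]-\epsilon$.*

No estimator succeeds with probability greater than $\mathbb{E}[p]$.

*Proof:* Lemma 3 below shows that every assignment of weight above $G_E$ is in $S_E$. If $N>n^{|V|}$, every assignment of positive weight is in $S_E$. In both cases the answer is optimal.

A round takes $O(N)$ time. For each pair $F_1,F_2$ we apply Lemma 1 to the product $\psi_{F_1}\cdot\psi_{F_2\setminus F_1}$. We then merge the results, remove duplicates by radix sort, and select the best $N$. The total time is thus proportional to the final value of $N$.

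To bound this value, order the edges. For $P(y)>0$ define

$$r_e=P(y_e\mid y_{<e}),\qquad R=\max_{F\subseteq E}\frac{Z_F(y_F)}{r(F)} .$$

These numbers appear only in the analysis. By the chain rule $r(E)=P(y)=Z_E$, so $R\ge1$. For each $F$,

$$\mathbb{E}\,\frac{Z_F}{r(F)}=\sum_{y:\,P(y)>0}Z_F(y_F)\prod_{e\notin F}P(y_e\mid y_{<e})\le\sum_{y_F}Z_F(y_F)\le1 .$$

For the first inequality, fix $y_F$ and sum over the other observations from last to first. The second inequality is (1). Hence $\mathbb{E}[R]\le2^m$.

Suppose $N\ge2n^\kappa R^2/p$. We show by induction that $h_F\le R\,r(F)$ for all $F$. The members of $S_F$ are distinct, so

$$N\theta_F\le Z_F\le R\,r(F).$$

Each weight in $S_F$ is also at most $Z_F$. This settles single edges. For $|F|\ge2$, the same inequality and the induction hypothesis show that $(\rho,r)=(R,r)$ is feasible in (7). Therefore

$$G_F\le\frac{n^\kappa R^2}N\,r(F)\le\frac p2\,r(F)\le R\,r(F),$$

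which completes the induction.

For $F=E$ we get $G_E\le pP(y)/2<\max_xW_E(x)$. By Lemma 3 a MAP assignment is in $S_E$, and the algorithm stops. Its running time is therefore $O(n^2+n^\kappa R^2/p)$. By Markov's inequality, $R\le2^m/\epsilon$ with probability at least $1-\epsilon$.

For the last claim, the algorithm finishes within the stated time if $R\le2^{m+1}/\epsilon$ and $p\ge\epsilon/2$. The observations that violate the first condition contribute at most $\epsilon/2$ to $\mathbb{E}[p]$, and so do those that violate the second. □

**Lemma 3** *In every round, each assignment $x$ to $V(F)$ with $W_F(x)>G_F$ belongs to $S_F$. Consequently $h_F\ge\max_xW_F(x)$.*

*Proof:* We use induction on $|F|$. The claim is clear for a single edge.

Let $|F|\ge2$. A candidate for $F'$ of weight greater than $\theta_{F'}$ is always kept. It therefore suffices to find a union sequence for $F$ in which every member satisfies $W_{F'}(x)>\theta_{F'}$. The restrictions of $x$ then enter the lists one after another along the sequence.

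Let $(\rho,r)$ attain the minimum in (7). Since $W_F(x)>0$, we may define

$$\eta=\log_n\rho,\qquad \nu=\log_nN,\qquad b_e=\log_n\frac{\psi_e(x)}{r_e}.$$

Writing $b(F')=\sum_{e\in F'}b_e$, we have

$$W_{F'}(x)=n^{\,b(F')-|V(F')|}\,r(F'). \tag{9}$$

The induction hypothesis and (8) give $b(F')\le|V(F')|+\eta$ for all $F'\subsetneq F$. The assumption $W_F(x)>G_F$ says that

$$D:=|V(F)|-b(F)<\nu-\kappa-2\eta. \tag{10}$$

If $D<-\eta$, decrease one $b_e$ until $D=-\eta$. Then (9) holds with $\ge$ in place of equality. Inequality (10) still holds, because $\rho\le N/(2n^\kappa)$ implies $\eta<\nu-\kappa$. In either case we now have $b(F')\le|V(F')|+\eta$ for all $F'\subseteq F$.

Lemma 4 below gives a threshold weighting $\beta$ of $F$ with $\sum_e(\beta_e-b_e)^+\le D+\eta$. Since $\kappa(F)\le\kappa$, some union sequence for $F$ has $\Delta_\beta\le\kappa$ on all its members. For each member $F'$,

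$$|V(F')|-b(F')\le\Delta_\beta(F')+D+\eta<\nu-\eta .$$

By (9) and (8), $W_{F'}(x)>\rho\,r(F')/N\ge\theta_{F'}$. □

**Lemma 4** *Let $\eta\ge0$, and let $b:F\to\mathbb R$ satisfy $b(F')\le|V(F')|+\eta$ for all $F'\subseteq F$. Then some threshold weighting $\beta$ of $F$ has*

$$\sum_e(\beta_e-b_e)^+\le|V(F)|-b(F)+\eta .$$

*Proof:* Form a flow network with a node for each edge and each vertex of $F$. The source is joined to edge $e$ with capacity $b_e^+$. Each edge is joined to its two endpoints with infinite capacity. Each vertex is joined to the sink with capacity 1.

Consider a finite cut, and let $F'$ be the set of edges on its source side. Its capacity is at least $b^+(F\setminus F')+|V(F')|$. The hypothesis, applied to the edges of $F'$ with $b_e>0$, gives $|V(F')|\ge b^+(F')-\eta$. So every cut has capacity at least $b^+(F)-\eta$.

A maximum flow therefore sends amounts $f_e\le b_e^+$ through the edges, with $\sum_e(b^+_e-f_e)\le\eta$. Give the unused capacity of each vertex to one incident edge. Let $\beta_e$ be $f_e$ plus the amount that $e$ receives.

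Every vertex has now divided exactly one unit among its incident edges, so $\beta$ is a threshold weighting. Since $\beta\ge f$, we have $\sum_e(b_e-\beta_e)^+\le\eta$. Finally,

$$\sum_e(\beta_e-b_e)^+=|V(F)|-b(F)+\sum_e(b_e-\beta_e)^+ .\qquad\square$$

### 4.1 A Lower Bound

Let $\beta$ be a threshold weighting that attains $\kappa(H)$. Let $Q$ be the law of the following random graph. It has $n$ vertices for each variable. For each edge $e$ of $H$, every pair between the two corresponding parts is present independently with probability $n^{-\beta_e}$. A *copy* of $H$ is an assignment $x$ all of whose pairs $x_e$ are present.

Li, Razborov and Rossman [11] proved the following. For every $c<\kappa(H)$, no family of bounded-depth circuits of size $O(n^c)$, with NOT gates and unbounded fan-in AND and OR gates, decides with probability $1-o(1)$ under $Q$ whether a copy exists.

**Theorem 7** *For every $H$ and $n$ there is a generative model on $H$, with tables proportional to 0/1 matrices, that has the following property. Any estimator with success probability at least $\mathbb{E}[p]-\epsilon$ finds a copy of $H$ whenever one exists, except with probability $\epsilon$ under $Q$. Consequently, for $2<c<\kappa(H)$, no bounded-depth circuits of size $O(n^c)$ succeed with probability $\mathbb{E}[p]-o(1)$ on these models.*

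*Proof:* Let $x$ be uniform. Let $y_e$ be a bipartite graph that contains the pair $x_e$, and contains every other pair independently with probability $n^{-\beta_e}$. This is a Bayesian network, with

$$P(y_e\mid x_e)=n^{\beta_e}Q(y_e)\,\mathbf 1\{x_e\in y_e\}.$$

Since $\sum_e\beta_e=|V|$,

$$P(x,y)=Q(y)\,\mathbf 1\{x\text{ is a copy in }y\}.$$

An estimator $f$ therefore succeeds with probability $Q(f(y)\text{ is a copy})$, while $\mathbb{E}[p]=Q(\text{a copy exists})$. This proves the first claim.

Whether $f(y)$ is a copy can be checked in bounded depth and size $O(n^2\log n)$. The second claim now follows from the theorem of [11]. □

This also bounds the exponent in terms of width. For $w\ge3$, the graph $K_{w,t}$ has a decomposition of width $w$: build the star of each of the $t$ right vertices, and then merge the stars. Take $t>2w^2$ and $\beta_e=1/w+1/t$, so that

$$\Delta_\beta(F)=\sum_{i\in V(F)}\left(1-\frac{\deg_Fi}{\deg i}\right).$$

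In any union sequence, consider the first set $F$ with at least $w^2$ right vertices. It has at most $2w^2$ of them. If each of them misses an edge, then $\Delta_\beta(F)\ge w$. Otherwise $F$ contains all $w$ left vertices, and $\Delta_\beta(F)\ge w(1-2w^2/t)$.

Thus $\kappa(K_{w,t})\ge w-2w^3/t$. For bounded-depth circuits, no size exponent below $w$ gives the accuracy of MAP on all generative models of width $w$.

## 5 Conclusion

Random potentials are not needed for fast exact inference. In a generative model it is enough that the data come from the model and that the MAP assignment has non-negligible posterior probability. The exponent is then at most the width of a branch decomposition. For pairwise models on a fixed graph it is at most $\max(2,\kappa)$.

Our algorithms run on a real RAM, while the matching lower bound is for bounded-depth circuits. For unrestricted algorithms we have only the reduction in Theorem 7. The analysis does not cover misspecified models, and we have not tested the algorithms experimentally. It remains open whether the exponent $7/3$ for arbitrary priors can be lowered to 2, and whether the exponent $\kappa$ can be achieved with polynomial dependence on the number of factors.

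## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *Journal of Algorithms*, 30(2), 1999.

[3] I. Dumer. Suboptimal decoding of linear codes: partition technique. *IEEE Transactions on Information Theory*, 42(6), 1996.

[4] G. S. Evseev. Complexity of decoding for linear codes. *Problems of Information Transmission*, 19(1), 1983.

[5] P. F. Felzenszwalb and J. J. McAuley. Fast inference with min-sum matrix product. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33(12), 2011.

[6] G. N. Frederickson. An optimal algorithm for selection in a min-heap. *Information and Computation*, 104(2), 1993.

[7] S. Geman and K. Kochanek. Dynamic programming and the graphical representation of error-correcting codes. *IEEE Transactions on Information Theory*, 47(2), 2001.

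[8] A. Ihler and D. McAllester. Particle belief propagation. In *AISTATS*, 2009.

[9] N. Kaji, Y. Fujiwara, N. Yoshinaga, and M. Kitsuregawa. Efficient staggered decoding for sequence labeling. In *ACL*, 2010.

[10] H. Kaplan, L. Kozma, O. Zamir, and U. Zwick. Selection from heaps, row-sorted matrices, and X+Y using soft heaps. In *SOSA*, 2019.

[11] Y. Li, A. Razborov, and B. Rossman. On the AC⁰ complexity of subgraph isomorphism. *SIAM Journal on Computing*, 46(3), 2017.

[12] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[13] J. J. McAuley and T. S. Caetano. Faster algorithms for max-product message-passing. *Journal of Machine Learning Research*, 12:1349–1388, 2011.

[14] C. Raphael. Coarse-to-fine dynamic programming. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(12), 2001.

[15] N. Robertson and P. D. Seymour. Graph minors X: Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52(2), 1991.

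[16] G. Rosenthal. Beating treewidth for average-case subgraph isomorphism. arXiv:1902.06380, 2019.

[17] B. Rossman. On the constant-depth complexity of k-clique. In *STOC*, 2008.

[18] B. Saha and C. Ye. Simple, faster (min,+) matrix multiplication and APSP. arXiv:2610.20297, 2026.
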